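# The Generative Power of Quantum Harmonic Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which languages can be described by quantum harmonic grammars, in which a sentence is judged by the largest eigenvalue of a local Harmony operator on its best parse tree. The answer depends on the margin between acceptance and rejection. If a constant margin separates feasible from infeasible trees, the languages are exactly the context-free ones. If an inverse-polynomial margin separates grammatical from ungrammatical sentences, grammars with rational weights give exactly the recursively enumerable languages. A constant margin on sentences lies strictly in between. It permits undecidable languages, but it excludes the cross-serial dependencies found in natural language, even when parse trees may be superposed. Both limitations follow from a structure theorem for local Hamiltonians: to any fixed precision in the ground energy, bounded-degree systems with a bounded interface come in only finitely many types. This theorem assumes neither a spectral gap nor frustration-freeness.

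## I. Introduction

This paper places quantum harmonic grammars in the Chomsky hierarchy. A harmonic grammar scores a parse tree by adding local rewards and penalties, and accepts the sentences whose best score, or Harmony, is high enough. Smolensky showed that every context-free language arises in this way [2]. Wiebe, Bocharov, Smolensky, Troyer and Svore [1] replaced the score by a Hermitian operator on a Fock space. They proved that such operators, arranged on a two-dimensional lattice, support universal quantum computation. They closed by asking whether quantum harmonic grammars can model natural language better than classical ones.

We address this question at the level of generative capacity, where linguistics supplies a definite test. The standard evidence that natural language is not context-free is the cross-serial pattern $a^mb^nc^md^n$ of Swiss German [3]. Whether a quantum grammar can express this pattern turns out to depend on how precisely Harmony must be resolved.

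| Separation required | Languages generated | Cross-serial pattern |
|---|---|---|
| Constant, on parse trees | Exactly the context-free languages | No |
| Constant, on sentences | A strictly larger class, with undecidable members | No |
| Inverse polynomial, on sentences | Exactly the recursively enumerable languages (for rational weights) | Yes |

Earlier quantum grammars attach amplitudes to productions [4] or use productions to generate dynamics [5]. The classification of spin Hamiltonians in [6] concerns classical pairs of configurations and energies. The closest precedent for our context-freeness result is Rabin's theorem that a probabilistic automaton with an isolated threshold recognizes a regular language [7], together with its quantum analogue [8]. Those proofs use the compactness of a fixed finite-dimensional state space. A quantum subtree has a state space of unbounded dimension, and in general a single bounded interaction can test an unbounded amount of entanglement [9]. Our main task is to recover compactness from locality.

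Section II defines the grammars, and Section III proves the compactness theorem. Section IV derives the characterization of context-free languages. Section V constructs grammars for all recursively enumerable languages and shows how ambiguity can amplify a small margin to a constant. Section VI proves that a constant margin nevertheless rules out cross-serial dependencies.

Theorem 1 does not depend on the linguistic setting. It applies to local Hamiltonians on arbitrary graphs of bounded degree.

## II. Harmony Operators and Their Languages

We use the roles, fillers and candidate parse trees of [1], with the words of the sentence clamped and all other units hidden.

A *role tree* is a finite, nonempty, prefix-closed set $T\subset\{0,1\}^*$. The daughters of a role $v$ are those of $v0$ and $v1$ that lie in $T$. A *candidate tree* is a role tree in which each role either displays a letter of a finite alphabet $\Sigma$ or is silent. Its *yield* is read in the order left subtree, role, right subtree. Given a finite set $F$ of fillers, each role carries a register $\mathbb C^F$. The Fock space of the tree is the tensor product of these registers.

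**Definition 1.** A *quantum harmonic grammar* consists of a filler set $F$, a threshold $\theta\le0$, and Hermitian terms $h_v$ acting on a role $v$ and its daughters. The term $h_v$ depends only on which daughters are present, what these roles display, and whether $v$ is the root. For a candidate tree $t$ and a word $w$, put
$$
\mathcal H_t=\sum_v h_v,\qquad H(t)=\lambda_{\max}(\mathcal H_t),\qquad H(w)=\sup\{H(t): t\text{ has yield }w\}.
$$
We require $H(t)\le0$ for every $t$. A tree is *feasible* if $H(t)\ge\theta$, and the language of the grammar is $\{w:H(w)\ge\theta\}$. The grammar is *classical* if every term is diagonal in the filler basis.

The convention of [1], under which grammatical structures have Harmony zero and all others have negative Harmony, is the case $\theta=0$. Individual terms may have either sign and need not commute.

**Definition 2.** A grammar has *sentence margin* $\gamma(n)>0$ if every word of length $n$ outside its language has $H(w)\le\theta-\gamma(n)$. It has *tree margin* $\gamma>0$ if no candidate tree has Harmony in $(\theta-\gamma,\theta)$.

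A tree margin implies a constant sentence margin. Neither condition constrains the second eigenvalue of $\mathcal H_t$, so the Harmony operators may be gapless or highly degenerate.

## III. Types of Quantum Constituents

A context-free grammar summarizes a phrase by one of finitely many categories. We show that a quantum phrase has such a summary to any fixed precision. The statement is a quantum counterpart of protrusion replacement in graph algorithms [10].

The closest compression results for quantum systems use spectral assumptions or a free structure. Area laws are known for gapped chains and chains with few low-lying states [11, 12], for gapped trees of fractal dimension below two [13], and for gapped square lattices [14]. Free-fermion baths can be compressed without a gap [15, 16]. The theorem below requires only locality.

Fix integers $b,\Delta\ge1$, a number $J\ge1$ and a nondecreasing function $D:\mathbb N\to\mathbb N$.

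**Definition 3.** A *constituent* $M$ is a finite list $g_1,g_2,\dots$ of at least $b$ Hermitian operators of norm at most $J$ on a finite-dimensional Hilbert space, such that

1. each operator commutes with all but at most $\Delta$ of the others, and
2. any $m$ of them generate a $*$-algebra whose irreducible representations have dimension at most $D(m)$.

The first $b$ operators are the *ports*, and $\mathcal H_M=\sum_{j>b}g_j$. A *context* $C$ consists of an arbitrary Hermitian operator $\mathcal H_C$ on another finite-dimensional space, together with Hermitian operators $c_1,\dots,c_b$ of norm at most $J$ on that space. The Harmony gained by joining the two is
$$
\Lambda(M,C)=\lambda_{\max}\Big(\mathcal H_M\otimes1+1\otimes\mathcal H_C+\sum_{i\le b}g_i\otimes c_i\Big)-\lambda_{\max}(\mathcal H_M)-\lambda_{\max}(\mathcal H_C).
$$

For $k$-local operators on qudits of dimension $d$, condition 2 holds with $D(m)=d^{km}$. No locality is required of the context.

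### A. Limits of constituents

A C\*-algebra $\mathfrak A$ is *nuclear* if, for every C\*-algebra $\mathfrak D$, the algebraic tensor product $\mathfrak A\odot\mathfrak D$ has exactly one C\*-norm. We use the following standard facts [17, 18].

* **(N1)** A C\*-algebra whose irreducible representations have bounded dimension is nuclear. This boundedness holds for any product of matrix algebras of bounded size, and it passes to subalgebras and quotients.
* **(N2)** Nuclearity is preserved by closures of increasing unions, by quotients and by extensions.
* **(N3)** If $\mathfrak A$ is nuclear and $\alpha$ is a pointwise norm-continuous action of $\mathbb R$, then the crossed product $\mathfrak A\rtimes_\alpha\mathbb R$ is nuclear. If $e^{itK_0}$ implements $\alpha_t$ in a nondegenerate representation $\pi$, with $K_0$ self-adjoint, then the closed span of $\{\pi(a)f(K_0):a\in\mathfrak A,\ f\in C_0(\mathbb R)\}$ is a quotient of this crossed product.

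Let $M_n$ be a sequence of constituents on spaces $\mathcal K_n$. We reorder each list breadth first. Begin with the ports. At stage $j$, append all unlisted operators that fail to commute with the $j$th listed operator. Then append one more unlisted operator, or zero if none remains. The resulting infinite list satisfies
$$
[g_{n,j},g_{n,l}]=0\qquad\text{whenever } l>b+j(\Delta+1). \tag{1}
$$

Let $\mathfrak B=\prod_nB(\mathcal K_n)/\bigoplus_nB(\mathcal K_n)$ be the algebra of bounded sequences modulo null sequences. Its norm is $\limsup_n\|x_n\|$. Put
$$
K_n=\lambda_{\max}(\mathcal H_{M_n})-\mathcal H_{M_n}\ge0,\qquad S_n=(1+K_n)^{-1/2}.
$$
We write $g_j$, $S$ and $f(K)$ for the classes of $(g_{n,j})_n$, $(S_n)_n$ and $(f(K_n))_n$, where $f$ is bounded and continuous.

**Lemma 1.** *The C\*-algebra $\mathfrak C\subset\mathfrak B$ generated by $1$, $S$ and the $g_j$ is nuclear.*

*Proof.* Let $\mathfrak A$ be generated by $1$ and the $g_j$. By condition 2 and (N1), the algebra generated by $1,g_1,\dots,g_m$ is nuclear for every $m$. Hence $\mathfrak A$ is nuclear by (N2).

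Next we construct the dynamics by the usual commutator expansion [19]. Let $\delta_n=i[K_n,\cdot\,]$. By (1) and the Leibniz rule, $\delta_n^k(g_{n,j})$ is given by a polynomial in the $g_{n,l}$ that does not depend on $n$. A monomial of degree $m$ fails to commute with at most $m\Delta$ operators of the list, so
$$
\|\delta_n^k(g_{n,j})\|\le J(2\Delta J)^kk!.
$$
The Taylor series of $\alpha_t(g_j)=e^{itK}g_je^{-itK}$ therefore converges in $\mathfrak A$ for $|t|<1/(2\Delta J)$. By the group law, $\alpha$ restricts to a pointwise norm-continuous action of $\mathbb R$ on $\mathfrak A$.

Represent $\mathfrak B$ faithfully and unitally on a Hilbert space. Let $P$ project onto the closure of the range of $R=S^2$. The sequence $[K_n,g_{n,j}]$ is bounded, and its class $[K,g_j]$ satisfies
$$
g_jR=R\big(g_j+[K,g_j]R\big).
$$
Thus the Hermitian operator $g_j$ preserves the range of $P$ and so commutes with $P$. The unitaries $e^{itK}$ also commute with $P$.

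For $f\in C_0(\mathbb R)$, the operator $f(K)$ is a limit of polynomials in $R$ without constant term, so $f(K)=f(K)P$. On the range of $P$, the map $f\mapsto f(K)$ is a nondegenerate representation of $C_0(\mathbb R)$. It is therefore the functional calculus of a self-adjoint operator $K_0$. Multiplying $f$ by $\lambda\mapsto e^{it\lambda}$ shows that $e^{itK}$ restricts to $e^{itK_0}$.

Let $\mathfrak J$ be the closed span of the products $af(K)$ with $a\in\mathfrak A$ and $f\in C_0(\mathbb R)$. These products commute with $P$ and vanish on its kernel. By (N3) and (N2), $\mathfrak J$ is a nuclear C\*-algebra. It contains $S$ and is closed under adjoints and under left multiplication by $\mathfrak A$. Hence it is an ideal of $\mathfrak C$, and $\mathfrak C/\mathfrak J$ is a quotient of $\mathfrak A$. Another application of (N2) finishes the proof. ∎

### B. Finitely many types

**Theorem 1.** *For every $\epsilon>0$, the constituents with parameters $(b,\Delta,J,D)$ can be partitioned into finitely many classes, called $\epsilon$-types, so that constituents $M,M'$ of the same type satisfy*
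$$
|\Lambda(M,C)-\Lambda(M',C)|\le\epsilon\qquad\text{for every context }C.
$$

*Proof.* We must show that the pseudometric $\sup_C|\Lambda(M,C)-\Lambda(M',C)|$ is totally bounded. Suppose instead that, for some $\epsilon>0$, an infinite sequence of constituents has all pairwise distances greater than $\epsilon$.

By a diagonal argument, pass to a subsequence along which the norm of every polynomial in $S_n,g_{n,1},g_{n,2},\dots$ converges. Split it into its even and odd terms, called $M_n$ and $M_n'$. Choose contexts $C_n$ on which these differ by more than $\epsilon$. We always have $|\Lambda|\le B:=bJ^2$. After passing to a further subsequence and possibly exchanging names, there is thus a number $\lambda$ with
$$
\Lambda(M_n,C_n)\le\lambda,\qquad \Lambda(M'_n,C_n)\ge\lambda+\epsilon/2\qquad\text{for all }n. \tag{2}
$$

Every polynomial has the same limiting norm along the two sequences. Their algebras from Lemma 1 are therefore isomorphic, generator by generator, and we call both $\mathfrak C$. Let $\mathfrak D$ be the algebra of bounded sequences of operators on the context spaces, modulo null sequences. The formula
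$$
\Big\|\sum_kx_k\otimes y_k\Big\|_M=\limsup_n\Big\|\sum_kx_{k,n}\otimes y_{k,n}\Big\|
$$
defines a C\*-seminorm on $\mathfrak C\odot\mathfrak D$.

This seminorm is a norm. To see this, take the $x_k$ linearly independent. Norms converge for every element of $\mathfrak C$, so there is an $\eta>0$ such that $\|\sum_kz_kx_{k,n}\|\ge\eta\max_k|z_k|$ for all scalars $z_k$ and all large $n$. The Hahn–Banach theorem gives functionals of norm at most $1/\eta$ that select any one of the $x_{k,n}$ and annihilate the others. Applying them to the first tensor factor bounds each $\|y_k\|$ by $1/\eta$ times the seminorm.

The sequence $M'_n$ defines a second C\*-norm $\|\cdot\|_{M'}$ in the same way. By Lemma 1, the two norms are equal. We now exhibit an element on which they differ.

Put $G_n=\lambda_{\max}(\mathcal H_{C_n})-\mathcal H_{C_n}$, $U_n=(1+G_n)^{-1/2}$ and $V_n=\sum_ig_{n,i}\otimes c_{n,i}$. Then $\Lambda(M_n,C_n)=\lambda_{\max}(V_n-K_n-G_n)$. Define
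$$
\begin{aligned}
X_n&=(S_n\otimes U_n)(\lambda+K_n+G_n-V_n)(S_n\otimes U_n)\\
&=\lambda S_n^2\otimes U_n^2+(1-S_n^2)\otimes U_n^2+S_n^2\otimes(1-U_n^2)-\sum_iS_ng_{n,i}S_n\otimes U_nc_{n,i}U_n,
\end{aligned}
$$
and define $X'_n$ likewise from $M_n'$. The second line shows that both sequences represent the same element $X\in\mathfrak C\odot\mathfrak D$.

By (2), $X_n\ge0$. On the other hand, let $\psi$ be a unit principal eigenvector of $V_n'-K_n'-G_n$. The eigenvalue equation gives $\|(K'_n+G_n)\psi\|\le2B$. Since $K_n'$ and $G_n$ commute, the vector $\phi=(S'_n\otimes U_n)^{-1}\psi$ satisfies
$$
\|\phi\|^2=\langle\psi|(1+K'_n)(1+G_n)|\psi\rangle\le\big\|\big(1+\tfrac12(K'_n+G_n)\big)\psi\big\|^2\le(1+B)^2 .
$$
By (2) it also satisfies $\langle\phi|X_n'|\phi\rangle\le-\epsilon/2$. Consequently, for any constant $A\ge\sup_n\|X_n\|$,
$$
\|A-X\|_M\le A,\qquad \|A-X\|_{M'}\ge A+\frac{\epsilon}{2(1+B)^2}.
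$$
This is a contradiction. ∎

The use of a sequence algebra to control norms with operator coefficients is familiar from random matrix theory [20]. Here Lemma 1 extends it to the whole Harmony operator, whose norm grows with the system.

**Corollary 1.** *For every $\epsilon>0$ there is a $k$, depending only on $\epsilon$ and $(b,\Delta,J,D)$, with the following property. For any constituent joined to any context, some state of Schmidt rank at most $k$ across the join has Harmony within $\epsilon$ of the maximum.*

*Proof.* Choose a representative of each $\epsilon/2$-type, and let $k$ bound their dimensions. Let $M_0$ represent the type of $M$. An optimal state of $M_0$ joined to $C$ is supported on a context subspace of dimension at most $k$. Let $C_0$ be the compression of $C$ to this subspace. Replacing $C$ by $C_0$ costs $M_0$ no Harmony. By Theorem 1, applied to both $C$ and $C_0$, it costs $M$ at most $\epsilon$. ∎

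The error here is an error in the total Harmony, with no division by the size of the system. Some locality hypothesis is necessary, because the conclusion fails for the Hamiltonians of [9], which have unbounded local dimension or unbounded degree.

## IV. Grammars with a Tree Margin

We use two standard facts about finite labelled trees [21]. Call two trees equivalent with respect to a set of trees if substituting one for the other never changes membership in the set. The set is *regular*, meaning recognized by a finite tree automaton, exactly when this equivalence has finitely many classes. The yields of a regular set form a context-free language.

**Theorem 2.** *If a quantum harmonic grammar has a tree margin, then its feasible trees form a regular set. The languages generated with a tree margin are exactly the context-free languages.*

*Proof.* Let $J\ge1$ bound the norms of the terms. A candidate tree $s$ defines a constituent $M_s$. Its ports are the standard Hermitian basis of operators on the top register. Its other operators are the terms of $s$, with the top role treated as a non-root. We may take $b=|F|^2$, $\Delta=b+3$ and $D(m)=|F|^{3m}$. Write $\mu(s)=\lambda_{\max}(\mathcal H_{M_s})$.

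Let $t[s]$ be a tree in which $s$ hangs below a role $p$. Once we fix what the top role of $s$ displays, the rest of the tree defines a context $C$. Its operator $\mathcal H_C$ is the sum of the outside terms other than $h_p$, and the $c_i$ are the coefficients of $h_p$ in the basis of ports. Then
$$
H(t[s])=\mu(s)+\lambda_{\max}(\mathcal H_C)+\Lambda(M_s,C). \tag{3}
$$
Both $s$ and the tree obtained by deleting $s$ have nonpositive Harmony. Their Harmony operators differ from $\mathcal H_{M_s}$ and $\mathcal H_C$ by the replacement of one term and the addition of one term, respectively. Hence
$$
\mu(s)\le2J,\qquad\lambda_{\max}(\mathcal H_C)\le J. \tag{4}
$$

If $\mu(s)<\theta-2J$, then no tree containing $s$ as a subtree is feasible, including $s$ itself. All such trees are equivalent. For the remaining trees, $\mu(s)$ lies in $[\theta-2J,2J]$. Let $\gamma$ be the margin, and classify these trees by four data:

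* what the top role displays;
* whether $s$ is feasible;
* the $\gamma/3$-type of $M_s$;
* the integer $\lfloor3\mu(s)/\gamma\rfloor$.

There are finitely many classes. By (3), substitution within a class changes the Harmony of any larger tree by at most $2\gamma/3$, and so preserves feasibility. The feasible trees are therefore regular. Because of the margin, a word is in the language exactly when it has a feasible tree. The language is thus context-free.

Conversely, given a context-free grammar in Chomsky normal form, use its symbols as fillers and charge one unit of Harmony for each violated local rule. With $\theta=0$, this generates the same language with tree margin one, as in [2]. ∎

Such a quantum grammar can therefore be parsed by a classical chart parser in cubic time. The hypothesis holds in three natural cases.

*Gapped grammars.* If $\theta=0$ and no $\mathcal H_t$ has an eigenvalue in $(-\gamma,0)$, there is a tree margin.

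*Unambiguous grammars.* Suppose the sentence margin is a constant $\gamma$, and each word has at most one tree of Harmony above $\theta-\gamma$. Any such tree attains $H(w)$, which must be at least $\theta$. So there is a tree margin.

*Classical grammars.* Every sufficiently large filled tree contains a piece of bounded size lying between two nested non-root roles that have the same filler and display. This piece can be deleted or repeated at will, so its contribution to the Harmony is nonpositive. Each Harmony value is therefore one of finitely many base values plus a sum of numbers from a fixed finite set of nonpositive numbers. Only finitely many such values exceed $\theta-1$, so there is a tree margin. In particular, the classical grammars of Definition 1 generate exactly the context-free languages.

## V. Computational Power of Quantum Harmonic Grammars

Local classical constraints can simulate a Turing machine on a grid or on a general derivation graph, but we have just seen that they cannot do so on a parse tree. Quantum constraints can. Moreover, the margin can be made independent of the running time of the machine.

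In this section $\theta=0$ and every term is negative semidefinite. We call $-\mathcal H_t$ the *penalty*. Each filler consists of a classical *tag* and several quantum registers. All terms are diagonal in the tags, so the least penalty is a minimum over taggings. Any regular condition on the tagged tree can be enforced with penalty at least one: add the state of a tree automaton to each tag, and penalize incorrect transitions and a rejecting root.

### A. Comparing two words

A *segment* is a path of at least two roles, descending through right daughters, whose tags spell a word. A *link* is a path made of an upper segment followed by a lower segment. Tags mark the ends of the segments.

We encode automata by the history-state method, as in [22, 23]. Following the idea of symmetric computation [24], we do not require them to be reversible. A *walker* on a path is a deterministic finite automaton with a head and at most two pebbles. It sees its state, the tag under its head, and the direction in which each pebble lies. In one step it changes state and moves at most one role, possibly carrying pebbles along. On a path of length $\ell$ it has $O(\ell^3)$ configurations. Some configurations have no successor, and some of these are designated *rejecting*.

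Encode the head and each pebble on a separate track of the form $\triangleright\cdots\triangleright\bullet\triangleleft\cdots\triangleleft$, with the state stored at the head. Diagonal terms on adjacent roles and endpoints charge at least one for any other pattern. A step replaces a legal local pattern $\sigma$ by a pattern $\sigma'$, and for each such replacement we add $(|\sigma\rangle-|\sigma'\rangle)(\langle\sigma|-\langle\sigma'|)$. We also charge one for rejection.

The replacements preserve legality in both directions. The illegal patterns therefore span an invariant subspace, on which the penalty is at least one. A legal state $\sum_c\psi_c|c\rangle$ has penalty
$$
\sum_{c\to c'}|\psi_c-\psi_{c'}|^2+\sum_{c\text{ rejecting}}|\psi_c|^2. \tag{5}
$$

This method gives a penalty that is inverse polynomial in the length of the whole path. That is not enough here, because a parse could hide an error in a very long lower segment. The next lemma removes the dependence on the lower segment.

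**Lemma 2.** *Let $\mathcal R$ be a relation on words that is recognized by a finite automaton reading both words in step, with the shorter word padded. Suppose $|z'|\le|z|+1$ for all $(z,z')\in\mathcal R$. There are a constant $\kappa$ and positive semidefinite nearest-neighbour terms with integer entries that have the following property. On a link with upper word $z$ and lower word $z'$, the least penalty is zero if $(z,z')\in\mathcal R$, and is at least $|z|^{-\kappa}$ otherwise.*

*Proof.* Put $p=|z|$ and $q=|z'|$. We run two tests on separate registers.

*Comparison test.* A walker works in rounds. It places its pebbles at the beginnings of the two segments. It then shuttles between them, advancing each to the end of its segment and feeding the letters to the automaton for $\mathcal R$. If the automaton rejects, the walker rejects. Otherwise it starts a new round. From any configuration the walker eventually rejects or starts a new round, because it can always find its pebbles and only advances them during the comparison.

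If $(z,z')\in\mathcal R$, the configurations that never lead to rejection form a nonempty set that is closed under successors and predecessors. Their uniform superposition has penalty zero.

Otherwise, each of the $N=O((p+q)^3)$ configurations leads to rejection in fewer than $N$ steps. For a legal unit vector of penalty $E$, equation (5) and the Cauchy–Schwarz inequality give $|\psi_c|^2\le NE$ for every $c$. Hence $E\ge N^{-2}$. This is inverse polynomial in $p$ whenever $q<4p^2$.

*Length test.* Put $r=2p\ge4$. We construct a test whose least penalty is zero when $q<r$ and is inverse polynomial in $r$ when $q\ge r^2$. This suffices, because $(z,z')\in\mathcal R$ implies $q\le p+1<r$.

A second walker, confined to the upper segment, stores a counter in $\{0,\dots,r-1\}$ using one pebble and one bit of its state. Counter zero has the pebble on the last role of the segment. The walker has two modes:

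* In mode *go*, it walks to the pebble, increments the counter and switches to mode *return*. It rejects instead if the counter would overflow.
* In mode *return*, it walks to the last role and stops.

Let $\iota_k$ be the stopped configuration with counter $k$, and let $\iota_k^+$ be the same configuration switched to mode *go*. The *value* of a configuration is its counter in mode *return*, and its counter plus one in mode *go*. A configuration of value $k<r$ leads to $\iota_k$, and one of value $r$ leads to rejection.

Each role of the lower segment holds a qubit, and adjacent qubits incur the penalty $1-\mathrm{SWAP}$. We couple the walker to the first qubit by
$$
|\iota_0,0\rangle\langle\iota_0,0|+\sum_{k=0}^{r-1}\big(|\iota_k,1\rangle-|\iota_k^+,0\rangle\big)\big(\langle\iota_k,1|-\langle\iota_k^+,0|\big). \tag{6}
$$
This is implemented by a fixed term on the two roles at the junction. Every term conserves the quantity
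$$
\nu=\text{value}+\text{number of qubits equal to }1 .
$$

If $q<r$, take the uniform superposition of all legal basis states with $\nu=q$. It contains no rejecting configuration, and $\iota_0$ occurs in it only with all qubits equal to $1$. Every difference term vanishes on it, so its penalty is zero.

Now let $q\ge r^2$. Discard all qubits after the first $r^2$, together with their terms. This cannot increase the least penalty. Suppose the least penalty of what remains is $E<1$. Choose a unit minimizer $\sum_c|c\rangle\otimes\psi_c$ with a definite $\nu$. Write
$$
\psi_k=\psi_{\iota_k},\qquad\psi_{-1}=\psi_r=0,\qquad n_k=\|\psi_k\|^2,\qquad\rho_k=(\nu-k)/r^2 .
$$
Let $\approx$ denote equality up to an error of $r^{O(1)}\sqrt E$.

Following the walker in (5) gives $\psi_c\approx\psi_k$ for every configuration $c$ of value $k$. Together with (6), this gives
$$
\langle1|_1\psi_k\approx\langle0|_1\psi_{k+1}\qquad(-1\le k<r).
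$$
For each adjacent swap, $\|(1-\mathrm{SWAP})\psi_k\|^2\le2E$. Hence $\|\langle1|_j\psi_k\|^2\approx\|\langle1|_1\psi_k\|^2$ for every qubit $j$. The average of the left side over $j$ is exactly $\rho_kn_k$, because $\psi_k$ is supported on strings with $\nu-k$ ones. It follows that
$$
\rho_kn_k\approx(1-\rho_{k+1})n_{k+1}\qquad(-1\le k<r). \tag{7}
$$

There are two cases. If $\nu\le r^2/2+r$, then $\rho_k\le1/2+1/r$ for all $k\ge0$, and (7) gives
$$
n_{k+1}\le(1+8/r)\,n_k+r^{O(1)}\sqrt E .
$$
Starting from $n_{-1}=0$ and using $(1+8/r)^r\le e^8$, we get $n_k\approx0$ for all $k$.

If $\nu>r^2/2+r$, then $\rho_k\ge1/2$ for all $k\le r$, and (7) gives $n_k\le n_{k+1}+r^{O(1)}\sqrt E$. Starting from $n_r=0$, we again get $n_k\approx0$ for all $k$.

The walker has $O(r^2)$ configurations, so in either case $1=\sum_c\|\psi_c\|^2\le r^{O(1)}\sqrt E$. Thus $E\ge r^{-O(1)}$. Since $p\ge2$, all constants can be absorbed into $\kappa$. ∎

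### B. Recursively enumerable languages

A chain of links can check a computation, but an error at a late step would receive only a small penalty. We compensate by making the computation branch at every step. A late error must then be committed many times.

**Theorem 3.** *A language is recursively enumerable if and only if it is generated with inverse-polynomial sentence margin by a quantum harmonic grammar with rational matrix elements and threshold. The grammar may be chosen to have threshold zero and negative semidefinite terms with integer entries.*

*Proof.* Suppose a rational grammar has margin $(n+2)^{-k}$ for some integer $k$. A word of length $n$ is in its language exactly when one of its candidate trees has Harmony greater than $\theta-(n+2)^{-k}$. This inequality is decidable for each tree, so the language is recursively enumerable.

Conversely, let a deterministic Turing machine with a one-way infinite tape accept the language, and let it run forever on all other inputs. Write a configuration as a tape word with the state attached to the scanned cell. Let $\mathcal R$ relate each configuration to its successor with one blank appended. This relation satisfies the hypotheses of Lemma 2.

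Enforce the following regular conditions on the tagged tree.

1. The tree is partitioned into segments, and it branches only at their last roles. The last role of a segment is either a leaf or has two daughters, each of which begins a new segment.
2. The root segment displays a word $w$ followed by two silent roles. It spells the initial configuration on $w$ with two trailing blanks. All other roles are silent.
3. Every segment ending in a leaf contains the accepting state.

Apply Lemma 2 to every link. A role belongs to at most three links, and we give each link its own registers. For a fixed valid tagging, the least penalties of the links therefore add.

If the machine accepts $w$, take a complete binary tree of segments whose level $d$ spells the configuration at time $d$, ending with the accepting configuration. Its penalty is zero.

Suppose the machine does not accept $w$, and put $n=|w|$. An invalid tagging costs at least one, so fix a valid tagging. Call a link *wrong* if its words are not related by $\mathcal R$. Descend from the root, choosing a daughter segment uniformly at random at each step. By condition 3, the descent meets a wrong link before it ends.

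Let $\mathcal W$ be the set of links that can be the first wrong link met. For $e\in\mathcal W$, let $d_e$ be the level of its upper segment. Then
$$
\sum_{e\in\mathcal W}2^{-d_e-1}=1 .
$$
The upper segment of $e$ spells the true configuration at time $d_e$, which has length $n+2+d_e\le(n+2)(1+d_e)$. By Lemma 2, the total penalty is at least
$$
(n+2)^{-\kappa}\sum_{e\in\mathcal W}(1+d_e)^{-\kappa}\ \ge\ (n+2)^{-\kappa}\min_{d\ge0}\frac{2^{d+1}}{(1+d)^{\kappa}} .
$$
The minimum is a positive constant, which gives the required margin. ∎

The parse trees in this construction are exponentially large in the running time. The theorem concerns expressive power and gives no efficient parser.

For the cross-serial pattern, a much larger margin is available.

**Corollary 2.** *The language $\{a^ib^jc^id^j:i,j\ge1\}$ is generated with sentence margin $1/\mathrm{polylog}(n)$.*

*Proof.* Use a machine that reads its input once, keeps the four counts in binary, and accepts only after an end marker. After reading $n$ letters it has used $O(\log(n+2))$ cells. Represent its run by a single chain of segments, from the initial to an accepting configuration, appending blanks only when needed. Whenever a configuration requests an input symbol, its word records the symbol supplied. Its first role displays this symbol unless it is the end marker, and all other roles are silent.

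For a word of length $n$ outside the language, every valid tagging has a wrong link. The upper word of the first wrong link has length $O(\log(n+2))$, and Lemma 2 applies. ∎

### C. Amplification to a constant margin

Repeating a sentence multiplies its penalty. The grammar need not verify that the copies agree, provided that it accepts all malformed repetitions through a second parse. This adapts Hartmanis's observation that invalid computations form a context-free language [25].

**Theorem 4.** *Every nonempty recursively enumerable language $L_0$ is equivalent, under polynomial-time many-one reductions, to a language generated with sentence margin one by a quantum harmonic grammar with integer matrix elements.*

*Proof.* Take a grammar for $L_0$ from Theorem 3, with margin $(n+2)^{-k}$ for an integer $k\ge1$. Introduce separators $\#_1,\dots,\#_k$. For $x\in\Sigma^*$ define
$$
x_0=x,\qquad x_j=(x_{j-1}\#_j)^{|x|+2},\qquad e(x)=x_k .
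$$
The word $e(x)$ has polynomial length and contains $(|x|+2)^k$ copies of $x$. Let $L$ consist of all words over the enlarged alphabet except the words $e(x)$ with $x\notin L_0$. The map $e$ reduces $L_0$ to $L$. For the reverse reduction, decode the words in the range of $e$, and send all other words to a fixed member of $L_0$.

The complement of the range of $e$ is context-free. To see this, put $B_0=\Sigma^*$ and $B_j=(B_{j-1}\#_j)^+$. A word lies outside the range exactly when one of the following holds:

* it is not in the regular set $B_k$;
* two consecutive blocks of level zero differ, in length or at some position;
* for some $j\ge1$, a block of level $j$ does not contain exactly $|x|+2$ symbols $\#_j$, where $x$ is its first block of level zero.

A nondeterministic pushdown automaton can guess and check each of these conditions.

The grammar for $L$ has two modes, selected by a tag that must be constant over the tree. The first mode is a classical grammar with margin one for the complement of the range of $e$. In the second mode, the tree has a spine descending to the right that displays separators. Each spine role displaying $\#_1$ has as its left subtree a candidate tree of the grammar for $L_0$, carrying the terms of that grammar. The other spine roles have no left daughter.

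Words outside the range of $e$ have penalty zero in the first mode. Words $e(x)$ with $x\in L_0$ have penalty zero in the second. If $x\notin L_0$, then $e(x)$ costs at least one in the first mode. In the second mode it has $(|x|+2)^k$ disjoint subtrees with yield $x$, each of which costs at least $(|x|+2)^{-k}$. ∎

In particular, a single grammar with constant sentence margin can generate an undecidable language. The tree margin in Theorem 2 therefore cannot be replaced by a constant sentence margin.

## VI. Cross-Serial Dependencies

Theorem 4 might suggest that a constant sentence margin is no real restriction. We now show that it excludes the basic non-context-free patterns of linguistics. We prove this in a larger model, in which the Harmony operator can move words between constituents and so produce interference between different parses.

### A. Superpositions of parse trees

**Definition 4.** In a *mobile grammar*, roles display nothing, and each filler $f$ instead carries three words $y_0(f),y_1(f),y_2(f)\in\Sigma^*$. For a filling $c$ of a role tree $T$, the yield below $v$ is
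$$
Y_v=y_0(c_v)\,Y_{v0}\,y_1(c_v)\,Y_{v1}\,y_2(c_v),
$$
where absent roles contribute the empty word. The terms $h_v$ are as in Definition 1, and $\mathcal H_T\le0$ for every $T$. They must preserve word order in the following sense. If $h_v$ has a nonzero matrix element between two fillings of $v$ and its daughters, then both give the same expression for $Y_v$, with the yields of the granddaughters treated as indeterminates. The Harmony $H(w)$ is the supremum of $\langle\psi|\mathcal H_T|\psi\rangle$ over all $T$ and all unit vectors $\psi$ in the span of the fillings with yield $w$.

Languages and sentence margins are defined as before. Definition 1 is the special case in which the displayed letter is made part of the filler and is never changed.

The languages of mobile grammars with constant sentence margin are closed under homomorphisms. Indeed, applying a homomorphism to the words $y_i(f)$ replaces $H(w)$ by the supremum of $H$ over the preimages of $w$.

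### B. Exchanging constituents

The next result is an analogue of the interchange lemma for context-free languages [26].

**Theorem 5.** *Let $L$ be generated by a mobile grammar with constant sentence margin, and let $0<\eta<1$. Every sufficiently long $w\in L$ can be given one of finitely many colours, together with a factorization $w=\alpha\beta\omega$ satisfying*
$$
\eta|w|/7\le|\beta|\le\eta|w|,
$$
*in such a way that $\alpha\beta'\omega\in L$ whenever $\alpha\beta\omega$ and $\alpha'\beta'\omega'$ have the same colour.*

*Proof.* Let $\gamma$ be the margin, and put $\epsilon=\gamma/5$, $n=|w|$ and $m=\eta n/6$. Let $J$ bound the norms of the terms, and let $s$ bound the number of letters carried by any three fillers. The Harmony operator preserves yields. We can therefore choose a role tree $T$ and a unit eigenvector $\psi$ of $\mathcal H_T$ with yield $w$ and eigenvalue $E\ge\theta-\epsilon$.

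*Step 1: localizing a constituent.* For a non-root role $u$, let $I_u(c)$ be the number of letters preceding $Y_u$, and put $I'_u=I_u+|Y_u|$. Because the terms preserve word order, only the term at the mother of $u$ can change these numbers. It changes each by at most $s$.

Let $\varphi$ be the piecewise linear function that equals one on $[2m,5m]$ and vanishes outside $(m,6m)$. Put $\varphi_u(c)=\varphi(|Y_u|)$. Fix an integer $W\ge s$, to be chosen below. For integers $i,j$ define the diagonal operator
$$
f_{uij}(c)=\frac{\varphi_u(c)}W\;\mathbf 1[\,i\le I_u(c)<i+W\,]\;\mathbf 1[\,j\le I'_u(c)<j+W\,].
$$
Assume $m\ge s$. In any filling with yield $w$, descend from the root, always taking a daughter with the longest yield. The first role reached with $|Y_u|\le5m$ has $|Y_u|\ge(5m-s)/2\ge2m$. Hence
$$
Z:=\sum_{u,i,j}\|f_{uij}\psi\|^2=\sum_c|\psi_c|^2\sum_u\varphi_u(c)^2\ge1 .
$$

For any real diagonal $f$, the eigenvalue equation gives the IMS localization formula [27]:
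$$
\langle f\psi|(E-\mathcal H_T)|f\psi\rangle=\frac12\sum_{c,c'}\overline{\psi_c}\,(\mathcal H_T)_{cc'}\,\psi_{c'}\,\big(f(c)-f(c')\big)^2. \tag{8}
$$
For $f=f_{uij}$, only the term at the mother of $u$ contributes. If this term connects $c$ and $c'$, then counting the windows common to both gives
$$
\sum_{i,j}\big(f_{uij}(c)-f_{uij}(c')\big)^2\le\big(\varphi_u(c)-\varphi_u(c')\big)^2+\frac{4s}W\varphi_u(c)\varphi_u(c').
$$
The first summand is at most $s^2/m^2$. It vanishes unless the mother of $u$ or one of her daughters carries a letter, and in a given filling this happens for at most $4n$ roles $u$.

Each local term has bounded absolute row sums. Summing (8) and using $2|xy|\le|x|^2+|y|^2$ therefore gives
$$
\sum_{u,i,j}\langle f_{uij}\psi|(E-\mathcal H_T)|f_{uij}\psi\rangle\le C_0\Big(\frac n{m^2}+\frac ZW\Big),
$$
where $C_0$ depends only on the grammar. Choose $W\ge2C_0/\epsilon$. For large $n$, the right side is at most $\epsilon Z$. Hence some nonzero $f_{uij}\psi$, once normalized, has Harmony at least $\theta-2\epsilon$.

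Fix this $u$. After sliding the windows inward if they overhang the sentence, we obtain a factorization
$$
w=\alpha_0\,x\,\beta\,y\,\omega_0,\qquad|x|=|y|=W,\qquad m-2W<|\beta|<6m,
$$
such that, throughout the support of the localized state, $Y_u$ begins within $x$ and ends within $y$. For large $n$, the length of $\beta$ is as claimed. We take $\alpha=\alpha_0x$ and $\omega=y\omega_0$.

*Step 2: forming a constituent and a context.* For $a=(k,l)\in\{0,\dots,W\}^2$, let $P_a$ project onto the fillings of the subtree at $u$ that have yield $x_{>k}\,\beta\,y_{\le l}$. Let $Q_a$ project onto the fillings of the rest of the tree that place $\alpha_0x_{\le k}$ before this subtree and $y_{>l}\,\omega_0$ after it. Form the external direct sums
$$
\mathcal K=\bigoplus_a\operatorname{ran}P_a,\qquad\mathcal E=\bigoplus_a\operatorname{ran}Q_a .
$$
Let $p$ be the mother of $u$. The terms inside the subtree commute with every $P_a$, and so act on $\mathcal K$. The outside terms other than $h_p$ act on $\mathcal E$ in the same way, and we call their sum $\mathcal H_C$.

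Write $h_p=\sum_{f,f'}|f\rangle\langle f'|_u\otimes h_{ff'}$, where $f,f'$ now range over fillers, and define
$$
A^{aa'}_{ff'}=|a\rangle\langle a'|\otimes P_a|f\rangle\langle f'|_uP_{a'},\qquad
B^{aa'}_{ff'}=|a\rangle\langle a'|\otimes Q_ah_{ff'}Q_{a'} .
$$
Let $M$ consist of the inside terms, with the real and imaginary parts of the $A^{aa'}_{ff'}$ as ports. The number of ports is fixed, and each port commutes with every inside term except $h_u$. Any $d$ of these operators preserve the subspaces obtained by fixing the fillers outside a set of at most $3d$ roles. These subspaces have dimension at most $(W+1)^2|F|^{3d}$. Thus $M$ is a constituent whose parameters do not depend on $w$.

Let $\Pi=\sum_a|a\rangle\langle a|\otimes|a\rangle\langle a|$ project onto matching indices in $\mathcal K\otimes\mathcal E$. Couple the two sides by
$$
V=\sum_{a,a',f,f'}A^{aa'}_{ff'}\otimes B^{aa'}_{ff'}-(3J-\theta+\gamma)(1-\Pi).
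$$
Since $|a\rangle\langle a|=\sum_fA^{aa}_{ff}$, this Hermitian operator is a sum of ports tensored with Hermitian operators of bounded norm on $\mathcal E$. Together with $\mathcal H_C$, these operators define a context $C$.

The joined operator $\mathcal H_M+\mathcal H_C+V$ commutes with $\Pi$. On the range of $\Pi$, it is the compression of $\mathcal H_T$ to the fillings with yield $w$ in which $Y_u$ begins within $x$ and ends within $y$. By Step 1, its largest eigenvalue there is at least $\theta-2\epsilon$. The bounds (4) hold for mobile grammars by the same argument as before. They show that on the kernel of $\Pi$ the joined operator is at most $\theta-\gamma$. They also show that $\mu=\lambda_{\max}(\mathcal H_M)$ lies in $[\theta-2\epsilon-2J,\,2J]$.

*Step 3: making the exchange.* Colour $w$ by the words $x$ and $y$, the $\epsilon$-type of $M$, and the integer $\lfloor\mu/\epsilon\rfloor$. By Theorem 1, there are finitely many colours.

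Suppose $w'$ has the same colour as $w$, and join its constituent $M'$ to the context $C$ of $w$. The largest eigenvalue is at least $\theta-4\epsilon>\theta-\gamma$. The bound on the kernel of $\Pi$ still holds, so this eigenvalue is attained on the range of $\Pi$. There the joined operator is a compression of the Harmony operator of the grafted tree to fillings with yield $\alpha\beta'\omega$. Hence $H(\alpha\beta'\omega)>\theta-\gamma$, and the margin forces $\alpha\beta'\omega\in L$. ∎

**Corollary 3.** *No grammar with constant sentence margin, mobile or otherwise, generates any of the languages*
$$
\{a^ib^jc^id^j\},\qquad\{a^ib^ic^i\},\qquad\{xx:x\in\{a,b\}^*\}.
$$
*Nor does one generate a language having a homomorphic image whose intersection with $u_0a^+b^+u_1c^+d^+u_2$ is $\{u_0a^ib^ju_1c^id^ju_2:i,j\ge1\}$, where $u_0,u_1,u_2$ are fixed words in other letters.*

*Proof.* For the last claim, closure under homomorphisms lets us work with the image. Apply Theorem 5 with $\eta=1/5$ to the words $u_0a^kb^ku_1c^kd^ku_2$. For large $k$ we have $|\beta|<k$, so $\beta$ meets at most two consecutive blocks among the four.

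Infinitely many of these words agree both in colour and in where $\beta$ begins and ends, meaning in which block or at which position of the fixed words. Since $|\beta|\to\infty$, two of them have factors of different lengths. Exchanging these factors preserves the form of the word. It changes at least one exponent, and it leaves unchanged the exponent that is required to match it. This contradicts Theorem 5.

The same argument applies to $a^kb^kc^kd^k$, to $a^kb^kc^k$ and to $a^kb^ka^kb^k$, which gives the three listed languages. ∎

The last condition is the property that Shieber established for Swiss German [3]. His argument against context-free grammars therefore applies equally to quantum harmonic grammars with constant sentence margin.

## VII. Conclusion

We have shown that the generative advantage of a quantum harmonic grammar is governed by its margin. Grammars that judge each tree with a constant margin generate the same languages as classical ones. Grammars that judge sentences with an inverse-polynomial margin generate every recursively enumerable language. At constant sentence margin, ambiguity allows undecidable languages, but the cross-serial pattern remains out of reach. That pattern requires a margin tending to zero, and an inverse-polylogarithmic margin suffices.

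Several questions remain. The proof of Theorem 1 gives no explicit bound on the number of types. Such a bound would quantify how fast the margin must vanish for cross-serial dependencies, and how much more succinct a quantum grammar can be than an equivalent classical one. We also do not have an exact description of the languages with constant sentence margin. Finally, our results concern which sentences are grammatical. Whether quantum Harmony operators give better statistical models of a finite corpus is a separate question.
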